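# GAMPO REGRET: A SHORT PROOF FROM ONE SCALAR INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exponential policy update rewards promising actions but pays for normalization. The GAMPO regret theorem bounds this cost by citing Hoeffding's lemma, then carries it through a sequence of Kullback–Leibler (KL) potentials. We prove the theorem from first principles with identical hypotheses and constants. After the critic scores are shifted to the midpoint of their range, a scalar inequality of Delyon bounds the normalizer in one line. Verifying that inequality takes one derivative, and the remaining steps use only $1+u\le e^u$ and the Bellman equations. The argument needs no cumulant expansion, tilted variance, Pinsker inequality, or three-point identity. A one-step example shows that every self-contained proof must establish the same normalizer bound.

## 1 INTRODUCTION

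An action's probability cannot grow beyond one. Under exponential updates, this ceiling limits how much estimated advantage the action can accumulate. Turning the ceiling into a regret bound requires an estimate of the probability lost to normalization.

Anonymous (2026) analyzes such an update in Gate-Aware Memory Policy Optimization (GAMPO), a method for partially observable Markov decision processes (POMDPs). The main guarantee, Theorem 10 there, allows unequal batches, an inexact critic, and inexact projection. Its proof combines the performance-difference identity (Kakade & Langford, 2002), a KL identity for the teacher, Hoeffding's lemma (Hoeffding, 1963), and a transfer inequality between potentials. Lin et al. (2026, Theorem 4.1) obtain a closely related projected bound through Bregman geometry.

Established tools already shorten the outer argument. Policy regret reduces to a separate experts problem at each state (Even-Dar et al., 2009; Shani et al., 2020). Following the weights directly avoids a KL telescope (Cesa-Bianchi & Lugosi, 2006, Section 2.2), as Jonckheere et al. (2025) point out. We use both ideas and claim neither. Together they give the shortest earlier route known to us, but that route still delegates its one analytic step to Hoeffding's lemma.

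Our change concerns that step. A familiar elementary substitute averages $e^x\le 1+x+x^2$ (e.g., Agarwal et al., 2020, Lemma A.1), which restricts the stepsize and loses the constant $1/8$. We instead average an inequality that Delyon (2009) used for martingale concentration. It holds on the whole line, and measuring scores from their midrange gives exactly $1/8$. We know of no earlier use of this combination, although so short a calculation may have been noticed.

This note provides (i) a self-contained proof of the full theorem; (ii) a variance refinement from the same inequality; and (iii) a one-step example identifying what any proof must establish. Section A compares the available arguments. The complete proof of the theorem is in Sections B.1 and B.2.

## 2 Problem and Projected Updates

Consider an episodic POMDP with horizon $H$, finitely many actions, standard Borel state and observation spaces, and rewards $R_h\in[0,1]$. The history $H_h$ contains all observations, actions, and rewards preceding action $A_h$. Each history has a nonempty set of admissible actions. Inner products, maxima, divergences, and $\operatorname{osc}=\max-\min$ refer to this set. We omit the history argument when it is clear.

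The law of $H_1$ and the kernel from $(H_h,A_h)$ to $(R_h,H_{h+1})$ do not depend on the policy. With $V^\pi_{H+1}=0$, the value functions satisfy

$$
Q_h^\pi(H_h,a)=\mathbb E\big[R_h+V_{h+1}^\pi(H_{h+1})\mid H_h,A_h=a\big],\qquad V_h^\pi=\langle\pi_h,Q_h^\pi\rangle. \tag{1}
$$

The advantage is $A_h^\pi=Q_h^\pi-V_h^\pi$, and the policy value is $V^\pi=\mathbb E V_1^\pi(H_1)$.

Epoch $k\in\{1,\dots,K\}$ runs $\pi_k$ for $m_k$ episodes and produces advantage estimates $\hat A_{k,h}$. For a stepsize $\eta>0$, the teacher is

$$
\widetilde\pi_{k+1,h}(a)=\frac{\pi_{k,h}(a)\,e^{\eta m_k\hat A_{k,h}(a)}}{Z_{k,h}},\qquad Z_{k,h}=\big\langle\pi_{k,h},e^{\eta m_k\hat A_{k,h}}\big\rangle. \tag{2}
$$

The next policy $\pi_{k+1}$ may be any approximation to the teacher. Its distortion is

$$
\xi_{k,h}=\sup_{H_h}\max_a\left[\log\frac{\widetilde\pi_{k+1,h}(a\mid H_h)}{\pi_{k+1,h}(a\mid H_h)}\right]_+,\qquad \xi_k=\sum_{h=1}^H\xi_{k,h}. \tag{3}
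$$

Fix any realization of training and any comparator $\pi^\star$. Let $\mathbb E^\star$ average over a fresh episode of $\pi^\star$, with all learned policies and critics held fixed. Put $N_K=\sum_km_k$ and define

$$
\begin{aligned}
\mathrm{Regret}_{N_K}(\pi^\star)&=\sum_{k=1}^K m_k\big(V^{\pi^\star}-V^{\pi_k}\big),\\
\Psi_1&=\sum_{h=1}^H\mathbb E^\star\,\mathrm{KL}(\pi_h^\star\|\pi_{1,h}),\\
\epsilon_{Q,k}&=m_k\sum_{h=1}^H\mathbb E^\star\big|\langle A_h^{\pi_k}-\hat A_{k,h},\,\pi_h^\star-\pi_{k,h}\rangle\big|.
\end{aligned}
$$

**Assumption 1** (Support, centering, and range)**.** *All learner policies have full admissible support, and every $\xi_k$ is finite. At every epoch, stage, and history,*

$$
\langle\pi_{k,h},\hat A_{k,h}\rangle=0,\qquad \operatorname{osc}_a\hat A_{k,h}\le V_h^{\mathrm{osc}}.
$$

## 3 From a Scalar Inequality to Action Probabilities

The analytic input is due to Delyon (2009, Proposition 12). Section B.1 includes its proof.

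**Lemma 2** (Delyon's inequality)**.** *For every real $x$,*

$$
e^{x-x^2/6}\le 1+x+x^2/3.
$$

When $|x|\le r$, the two quadratic terms cost at most $r^2/6+r^2/3=r^2/2$. Scores of oscillation $v$ lie within $r=v/2$ of their midrange, so the cost is $v^2/8$. Charging this cost and the distortion to each update defines the net score

$$
G_h(a)=\sum_{k=1}^K\left\{\eta m_k\hat A_{k,h}(a)-\xi_{k,h}-\frac{(\eta m_kV_h^{\mathrm{osc}})^2}{8}\right\}.
$$

**Proposition 3** (Unit-mass bound)**.** *Under Assumption 1, $\langle\pi_{1,h},e^{G_h}\rangle\le1$ at every stage and history.*

This statement concerns finitely many numbers. It involves neither the comparator nor the environment dynamics.

## 4 Conditional Regret Bound

Averaging the net score under the comparator gives Theorem 10 of Anonymous (2026).

**Theorem 4** (GAMPO regret decomposition)**.** *Under Assumption 1, for every $\eta>0$ and every comparator with $\Psi_1<\infty$,*

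$$
\mathrm{Regret}_{N_K}(\pi^\star)\le\frac{\Psi_1+\sum_{k=1}^K\xi_k}{\eta}+\frac{\eta}{8}\left(\sum_{k=1}^Km_k^2\right)\left(\sum_{h=1}^H(V_h^{\mathrm{osc}})^2\right)+\sum_{k=1}^K\epsilon_{Q,k}. \tag{4}
$$

The next two statements are not used in its proof. First, a different shift of the scores replaces their range by a variance.

**Proposition 5** (Variance refinement)**.** *Let $\nu_{k,h}=\tfrac23\pi_{k,h}+\tfrac13\widetilde\pi_{k+1,h}$. Under the hypotheses of Theorem 4, the middle term of Equation (4) can be replaced by the following quantity, which is never larger:*

$$
\frac\eta2\sum_{k=1}^Km_k^2\sum_{h=1}^H\mathbb E^\star\operatorname{Var}_{\nu_{k,h}}(\hat A_{k,h}).
$$

The same mixture occurs in Kemperman's (1969) proof of Pinsker's inequality, which offers another route to this refinement.

**Proposition 6** (One-step necessity)**.** *The case $H=K=m_1=1$ of Theorem 4 implies Hoeffding's lemma on finite sets: for every probability vector $p$ and every $g$ with $\langle p,g\rangle=0$,*

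$$
\log\langle p,e^g\rangle\le(\operatorname{osc}g)^2/8.
$$

*Moreover, the constant $1/8$ in Equation (4) cannot be decreased.*

Citing Hoeffding's lemma therefore assumes a special case of the theorem. A comparison of self-contained arguments must count the proof of that case.

## 5 Discussion and Conclusion

The GAMPO regret bound follows from one explicit scalar inequality, the unit mass of a policy, and the Bellman equations. The elementary polynomial method for exponential weights thus reaches the optimal constant at every stepsize.

Earlier proofs are already short once their classical lemmas are granted. The saving here lies in the complete argument, where one derivative and one finite average replace a second-order analysis. The guarantee itself remains conditional, since a learning rate still requires separate control of critic error and distortion.

# SUPPLEMENTARY MATERIAL

## A Relation to Prior Proofs and Scope of the Simplification

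Table 1 separates the bookkeeping of each argument from the source of its quadratic term. The three middle rows prove related statements and need adaptation to give Equation (4).

Table 1: Closest arguments. Every row also uses the performance-difference identity, which we derive in Equation (8).

| Argument | Bookkeeping across epochs | Source of the quadratic term |
|---|---|---|
| Anonymous (2026) | Teacher KL identity, potential transfer, KL telescope | Hoeffding's lemma |
| Lin et al. (2026) | Optimality condition, three-point identity, KL telescope | Strong convexity of negative entropy (Pinsker) |
| Agarwal et al. (2021), regret lemma | KL telescope | Assumed smoothness of the log-policy |
| Statewise reduction with Cesa-Bianchi & Lugosi (2006) | Product of weights | Hoeffding's lemma |
| This note | Product of weights | Lemma 2, averaged once |

Hoeffding's lemma has two standard proofs. The original reduces to a two-point law by convexity and reparametrizes its log-moment function. It then differentiates twice, bounds the second derivative, and applies Taylor's theorem. The other (Boucheron et al., 2013, Lemma 2.2) introduces a family of tilted laws and identifies the second derivative of the log-moment function with their variance. It bounds that variance uniformly and again applies Taylor's theorem.

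We borrow the midrange shift from that variance bound. The two-point reduction, the auxiliary family of laws, the second derivative, and the Taylor remainder are all unnecessary below.

## B Proofs

### B.1 Scalar inequality and unit mass

To prove Lemma 2, compute

$$
\frac{d}{dx}\Big[\big(1+x+\tfrac{x^2}{3}\big)e^{-x+x^2/6}\Big]=\frac{x^3}{9}\,e^{-x+x^2/6}.
$$

The derivative has the sign of $x$. The bracket is therefore smallest at $x=0$, where it equals one. □

For Proposition 3, fix an epoch, stage, and history, and put $r=\eta m_kV_h^{\mathrm{osc}}/2$. Write $\eta m_k\hat A_{k,h}=c+x$, where the constant $c$ is the midpoint of the largest and smallest scores. Then $|x(a)|\le r$, and centering gives $\langle\pi_{k,h},x\rangle=-c$. Lemma 2 implies $e^{x(a)-r^2/6}\le1+x(a)+r^2/3$. Averaging under $\pi_{k,h}$ and using $1+u\le e^u$,

$$
Z_{k,h}\le e^{c+r^2/6}\big(1-c+r^2/3\big)\le e^{r^2/2}. \tag{5}
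$$

Equations (2) and (3) now give, for every action,

$$
\pi_{k+1,h}\ge e^{-\xi_{k,h}}\,\widetilde\pi_{k+1,h}\ge\pi_{k,h}\exp\big\{\eta m_k\hat A_{k,h}-\xi_{k,h}-r^2/2\big\}.
$$

The exponent is the $k$th summand of $G_h$. Multiplying over $k$ yields $\pi_{1,h}e^{G_h}\le\pi_{K+1,h}$, and the right side sums to one. □

### B.2 Regret

To prove Theorem 4, fix a history and write $q=\pi_h^\star$. By $\log u\le u-1$ and Proposition 3,

$$
\langle q,G_h\rangle-\mathrm{KL}(q\|\pi_{1,h})=\sum_{a:\,q(a)>0}q(a)\log\frac{\pi_{1,h}(a)e^{G_h(a)}}{q(a)}\le\langle\pi_{1,h},e^{G_h}\rangle-1\le0. \tag{6}
$$

Assumption 1 makes $G_h$ bounded. Apply $\mathbb E^\star$, sum over $h$, and expand $G_h$:

$$
\eta\sum_{k,h}m_k\,\mathbb E^\star\langle\pi_h^\star,\hat A_{k,h}\rangle\le\Psi_1+\sum_k\xi_k+\frac{\eta^2}{8}\sum_{k,h}m_k^2(V_h^{\mathrm{osc}})^2. \tag{7}
$$

By Equation (1), the true advantages telescope along the comparator's episode:

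$$
\sum_h\mathbb E^\star\langle\pi_h^\star,A_h^{\pi_k}\rangle=\mathbb E^\star\sum_h\big[R_h+V_{h+1}^{\pi_k}(H_{h+1})-V_h^{\pi_k}(H_h)\big]=V^{\pi^\star}-V^{\pi_k}. \tag{8}
$$

Both $A_h^{\pi_k}$ and $\hat A_{k,h}$ have mean zero under $\pi_{k,h}$, so their difference has the same inner product with $\pi_h^\star$ as with $\pi_h^\star-\pi_{k,h}$. The left side of Equation (7) is therefore at least $\eta\{\mathrm{Regret}_{N_K}(\pi^\star)-\sum_k\epsilon_{Q,k}\}$. Dividing by $\eta$ proves Equation (4). □

### B.3 Variance refinement and one-step necessity

For Proposition 5, abbreviate $p=\pi_{k,h}$, $\widetilde p=\widetilde\pi_{k+1,h}$, $\nu=\nu_{k,h}$, and $Z=Z_{k,h}$. Write $\eta m_k\hat A_{k,h}=c+x$, now choosing $c$ so that $\langle\nu,x\rangle=0$. Since $pe^x=Ze^{-c}\widetilde p$, Jensen's inequality and Lemma 2 give

$$
Ze^{-c-\langle\widetilde p,x^2\rangle/6}\le Ze^{-c}\langle\widetilde p,e^{-x^2/6}\rangle=\langle p,e^{x-x^2/6}\rangle\le1-c+\tfrac13\langle p,x^2\rangle\le e^{-c+\langle p,x^2\rangle/3}.
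$$

Hence

$$
\log Z\le\tfrac12\langle\nu,x^2\rangle=\tfrac12\eta^2m_k^2\operatorname{Var}_\nu(\hat A_{k,h}).
$$

Use this quantity in place of $r^2/2$ in Equation (5) and in $G_h$. The argument through Equation (6) holds at each fixed history, so the new cost simply appears under $\mathbb E^\star$ in Equation (7). A variance is at most the mean squared distance from the midrange, which is at most $(V_h^{\mathrm{osc}})^2/4$. The new cost is thus bounded and never exceeds the old one. □

For Proposition 6, restrict to the support of $p$, which cannot increase the oscillation. The case $g=0$ is immediate, so let $\eta=\operatorname{osc}g>0$. Take one state, one stage, one episode, and reward $(g(a)-\min g)/\eta\in[0,1]$. Set $\pi_1=p$, use the exact advantage $g/\eta$, and let both $\pi_2$ and $\pi^\star$ equal the teacher. Then $\xi_1=\epsilon_{Q,1}=0$, $V_1^{\mathrm{osc}}=1$, and

$$
\eta\,\mathrm{Regret}_1(\pi^\star)=\langle\pi^\star,g\rangle,\qquad\Psi_1=\langle\pi^\star,g\rangle-\log\langle p,e^g\rangle.
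$$

Equation (4) reduces to $\log\langle p,e^g\rangle\le\eta^2/8$. For two equally likely actions with $g=\pm\eta/2$, the left side is $\log\cosh(\eta/2)=\eta^2/8+O(\eta^4)$. Letting $\eta\to0$ excludes every smaller constant. □

## AI use statement

An AI model wrote this note and its proofs. The proofs have not been machine-checked.
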